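# Limits to Improving the Recursive Dual: Lower Bounds for Risk Sharing with Limited Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether dual value iteration can be replaced by a method whose cost is polynomial in the number of digits in the data and the answer. We study two agents with identical preferences who share risk under limited commitment and a Slater condition. With expected utility we give such a method. With Epstein–Zin preferences, computing the optimal value to high accuracy is #P-hard for every fixed discount factor and pair of distinct curvature parameters (all rational and different from one). With maxmin preferences, and the discount factor and Slater margin part of the data, computing it to a fixed accuracy is EXP-complete.

*JEL codes:* C61, C63, D81, D86.

*Keywords:* Dynamic Contracts, Duality, Recursive Preferences, Computational Complexity.

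## 1 Introduction

Pavoni, Sleet and Messner (2018), henceforth PSM, solve dynamic incentive problems by iterating a contractive Bellman operator on functions of Pareto weights. Their method accommodates non-expected utility, and their leading example is risk sharing under limited commitment with Epstein–Zin preferences. In practice the weights are placed on a grid. The cost then grows as a power of the desired precision and of the inverse distance between the contraction modulus and one.

One might hope to do much better. Finite discounted Markov decision problems can be solved by linear programming, at a cost polynomial in the logarithms of these quantities. The two agent risk sharing problem looks like a good candidate for a similar improvement: it is concave and its only endogenous state is one relative Pareto weight. We show that the answer depends on the agents' certainty equivalent. All of our results assume a Slater condition.

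1. *Expected utility.* The improvement is available. The two agent value can be computed in time polynomial in the length of the data and the number of digits requested (Theorem 1).
2. *Epstein–Zin preferences.* Fix the discount factor and distinct coefficients of risk aversion and inverse intertemporal elasticity, all rational and different from one. The values used by PSM qualify. Computing a requested number of digits of the two agent value is #P-hard, even with a constant aggregate endowment and a fixed Slater margin (Theorem 2).
3. *Maxmin preferences.* Let the discount factor and the Slater margin be part of the data. Computing the two agent value to a fixed accuracy is complete for exponential time (Theorem 3). Dual value iteration supplies the upper bound. The lower bound rules out a polynomial algorithm without any unproved hypothesis.

The difference comes from the motion of the Pareto weights. Under expected utility they change only when a no default constraint binds, and they then jump to one of finitely many values. Under the other two preferences they also move when the constraints are slack. With Epstein–Zin preferences this motion can add up a list of integers. With maxmin preferences, the digits of the log relative weight can serve as the memory of a computer.

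Section 2 describes the model and bounds the cost of dual value iteration. Sections 3 to 5 treat the three preferences in turn. Section 6 concludes. Longer proofs are in the appendices.

**Literature** Recursive methods based on multipliers or welfare weights are also developed by Marcet and Marimon (2019), Bloise and Siconolfi (2022) and Shen et al. (2025). These papers concern the validity of the functional equations and the recovery of policies. The interval rule for Pareto weights under expected utility is due to Thomas and Worrall (1988), Kocherlakota (1996) and Ligon et al. (2002). Theorem 1 builds on that rule and adds a polynomial running time. Zhang et al. (2022) give a polynomial algorithm for finite horizon planning with one agent's participation constraints. They handle discounting by truncation, so their running time grows with the effective horizon. The motion of weights under risk-sensitive preferences is studied by Anderson (2005) and, with limited commitment, by PSM.

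Chow and Tsitsiklis (1989) prove lower bounds for continuous state dynamic programming when the primitives must be learned through queries. Our primitives are given explicitly. The closest precedents for Theorem 2 are the counting reductions of Dyer and Stougie (2006) and Halman et al. (2009). The latter concerns a convex inventory problem, in which a physical stock adds up the shocks. Our economy has no such stock.

Hardness for exponential time is known for countdown games (Jurdziński et al., 2008), threshold probabilities of accumulated costs (Haase and Kiefer, 2015) and the action selected by finite horizon value iteration (Balaji et al., 2019). These results concern exact questions, whereas Theorem 3 concerns a fixed approximation to a strictly feasible concave program. We take from countdown games the idea of storing a machine's memory in an additive counter. We also use the sum-check protocol of Lund et al. (1992), applied layer by layer as in Goldwasser et al. (2015). We know of no earlier complexity lower bound for this risk sharing model.

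## 2 Risk Sharing and the Dual Recursive Method

### 2.1 The Setting

There are $n\geq2$ agents and a finite set of shocks $\mathcal S$. A plan assigns each agent a consumption $a^i(s^t)\in[1/2,3/2]$ after every history $s^t$. Write $u_r(a)=(a^{1-r}-1)/(1-r)$. Fix a rational $\sigma>0$ with $\sigma\neq1$ and let $u=u_\sigma$. Thus $u(1)=0$, $u'(1)=1$ and $u(a)\leq a-1$. Payoffs take values in $u([1/2,3/2])$ and solve

$$v^i(s^t)=(1-\delta)u(a^i(s^t))+\delta M[s_t,v^i(s^t,\cdot)],\tag{U}$$

where $0<\delta<1$. All agents use the same certainty equivalent $M$, which has one of three forms.

- *Expected utility:* $M[s,v]=\sum_{s'}\pi(s'|s)v(s')$.
- *Epstein–Zin (1989):* $M[s,v]=\phi^{-1}\big(\sum_{s'}\pi(s'|s)\phi(v(s'))\big)$, where $\phi=u_\rho\circ u^{-1}$ and $\rho>0$, $\rho\neq1$, is rational.
- *Maxmin (Epstein and Schneider, 2003):* $M[s,v]=\min_{\pi\in\Pi(s)}\pi\cdot v$, where $\Pi(s)$ is a finite list of priors.

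Up to an additive constant, the Epstein–Zin case is the transformed recursion that PSM use in their calculations. In each case (U) has a unique solution, which is increasing and concave in the plan. The planner solves

$$P^*=\max\ \lambda\cdot v(s_0)\quad\text{s.t.}\quad\sum_ia^i(s^t)\leq\gamma(s_t),\qquad v^i(s^t)\geq w^i(s_t)\quad\text{for all }i,s^t,\tag{PP}$$

where $\lambda\in[0,1]^n$. As in PSM, the outside options $w$ are primitives. An agent has *no outside option* at $s$ if $w^i(s)$ is a fixed rational below $u(1/2)-1$.

A transition with probability zero under $\pi$, or under every prior, does not affect earlier payoffs. We describe plans along possible transitions and restart them after an impossible one.

### 2.2 The Computational Problem

**Definition 1.** *An economy has margin $\xi\in(0,1]$ if, from every initial shock, some plan satisfies the resource constraints and has $v^i(s^t)\geq w^i(s_t)+\xi$ for all $i$ and $s^t$.*

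The data are $\delta,\gamma,w,\lambda,s_0$, the transition matrix or lists of priors, and a valid margin $\xi$. They are rational and written in binary, with total length $L$. To *solve an economy to accuracy* $\eta\in(0,1/2]$ is to return a number within $\eta$ of $P^*$. Let

$$H=\frac1{(1-\delta)\xi}.$$

Below, $C$ and $c$ denote positive constants that depend only on the parameters held fixed. They may change from line to line.

EXP is the class of decision problems solvable in time $2^{\mathrm{poly}}$, and #P is the class of problems that count solutions to NP problems. Two refinements use the exponential time hypothesis (ETH). In the form given by Impagliazzo et al. (2001), it says that for some $c>0$, 3-SAT with $m$ variables and clauses cannot be decided in time $O(2^{cm})$.

**Lemma 1.** *Let two economies share $\gamma,w,\lambda$ and have payoffs that are concave in the plan and bounded by a constant. Suppose the first has margin $\xi$, and that the payoffs from any plan at any history differ between them by at most $e\leq\xi/2$. Then the second has margin $\xi/2$ and the optimal values differ by at most $Cne/\xi$.*

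*Proof.* A plan with slack $\xi$ in the first economy has slack $\xi/2$ in both. Mix it, with weight $2e/\xi$, into a plan feasible in either economy. By concavity the mixture is feasible in the other, and it loses at most $Cne/\xi$. □

### 2.3 Dual Value Iteration

Consider expected utility or maxmin preferences. Fix integers $\underline v\leq u(1/2)-2$ and $\overline v\geq u(3/2)+1$. Let $\mathcal V=[\underline v,\overline v]^n$ and $R=\overline v-\underline v$. Let $W(s,a,v')$ be the vector of right hand sides of (U). After absorbing discounts and probabilities into the costates, PSM's operator is

$$\begin{aligned}\mathscr B(D)(s,y)=\inf_{m,m_0,y'\geq0}\ \sup_{a,v'}\ \Big\{&(y+m)\cdot W(s,a,v')-m\cdot w(s)+m_0\Big(\gamma(s)-\sum_ia^i\Big)\\&+\sum_{s'}\big[D(s',y'(s'))-y'(s')\cdot v'(s')\big]\Big\},\end{aligned}$$

where $y\geq0$, $a\in[1/2,3/2]^n$ and each $v'(s')\in\mathcal V$. Following Judd et al. (2003), PSM approximate its iterates using a grid of costates. The next result records what this achieves.

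**Proposition 1.** *With expected utility or maxmin preferences and margin $\xi$, dual value iteration converges at rate $1-1/(RH)$. A grid implementation solves the economy to accuracy $\eta$ in time $(nH/\eta)^{O(n)}L^{O(1)}$.*

*Proof.* See Appendix A. □

Since $H$ can be exponential in $L$, this bound is exponential even for two agents.

## 3 Expected Utility

**Theorem 1.** *Two agent expected utility economies, given with a valid margin, can be solved to accuracy $\eta$ in time polynomial in $L+\log(1/\eta)$.*

*Proof.* See Appendix A. □

The proof replaces the no default constraints with an interval, one for each shock, in which the difference between the two promises must lie. Choosing the intervals is a concave program with $2|\mathcal S|+1$ variables. For given intervals the relative weight takes finitely many values, so the program can be evaluated without a grid.

## 4 Epstein–Zin Preferences

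In this section $n=2$, and $\delta$, $\sigma$ and $\rho\neq\sigma$ are fixed rationals. Take even positive integers $k_1,\dots,k_N$ and let $\Sigma=1+\sum_jk_j$. Let $S=\sum_j\epsilon_jk_j$, where the $\epsilon_j$ are independent fair signs. Computing $\Pr(S=0)$ is the counting version of Partition and is #P-hard.

**The Economy.** Let $\gamma\equiv2$ and $\lambda=(1,1)$, and take a small $h>0$. The shocks are $s_0$, the pairs $(j,\pm)$ for $j\leq N$, a shock *end*, and four absorbing shocks $A_+$, $A_-$, *test* and *free*.

- From $s_0$ the chain moves to $(1,\pm)$ with equal probabilities.
- From $(j,\epsilon)$ it moves to $A_\epsilon$ with probability $hk_j$. Otherwise it moves to $(j+1,\pm)$ with equal probabilities, or to *end* if $j=N$.
- From *end* it moves to *test* with probability $h$ and otherwise to *free*.

Fix a rational $\bar w\in(0,u(5/4)]$ and let $\bar a=u^{-1}(\bar w)$. Agent 1 has outside option $\bar w$ at $A_+$, and agent 2 has it at $A_-$. At *test*, agent 1 has a rational outside option within $h^2$ of $hr$, where $r$ is a parameter. There are no other outside options. Let $P(r)$ be the optimal value.

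At $(j,\epsilon)$ one agent faces a small chance of a gain and the other a small chance of a loss. When $\rho\neq\sigma$, their relative weight moves even if the event does not occur. These movements accumulate to a multiple of $S$, which determines the cost of the constraint at *test*. Define

$$\chi=\frac{(1-\delta)(\rho-\sigma)}{2\sigma}\big[u_\rho(\bar a)-u_\rho(2-\bar a)\big]\neq0,\qquad\psi(r)=E\big[\max\{r-\chi S,0\}^2\big].$$

**Proposition 2.** *There is a constant $C$ such that, with $K=(2^N\Sigma)^C$, for $h\leq1/K$ and $|r|,|r'|\leq2|\chi|$,*

$$\Big|P(r')-P(r)+\rho\,\delta^{N+2}h^3\big[\psi(r')-\psi(r)\big]\Big|\leq Kh^4.$$

*Proof.* See Appendix B. □

**Theorem 2.** *Fix a rational $\delta\in(0,1)$ and distinct positive rationals $\sigma,\rho$ different from one. There is a $\xi>0$ such that solving two agent Epstein–Zin economies with margin $\xi$, to an accuracy $\eta$ given in binary, is #P-hard under Turing reductions. This holds with $\gamma\equiv2$, $\lambda=(1,1)$ and strictly positive transition matrices. Under ETH there is a $c>0$ such that no algorithm solves these economies in time $\eta^{-c}L^{O(1)}$.*

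*Proof.* Apply the third difference

$$\nabla g=g(\tfrac32|\chi|)-3g(\tfrac12|\chi|)+3g(-\tfrac12|\chi|)-g(-\tfrac32|\chi|)$$

to $r\mapsto\max\{r-\chi S,0\}^2$. If $S\neq0$, then $|S|\geq2$. The function is then zero or quadratic on the relevant interval, and its third difference vanishes. If $S=0$, the difference is $\frac32\chi^2$. Hence

$$\nabla P=-\tfrac32\rho\,\delta^{N+2}\chi^2h^3\Pr(S=0)+O(Kh^4).$$

Take $h=(2^N\Sigma)^{-C'}$ for a large integer $C'$. Four values of $P$, each with error $O(h^4)$, then determine the integer $2^N\Pr(S=0)$. The data have polynomial length. They can be computed because $\chi$ is a fixed algebraic number.

Give $4/3$ to an agent with an outside option and $2/3$ to the other, and divide equally elsewhere. This plan establishes a constant margin. Next mix the transition matrix with the uniform one, placing weight $h^4$ on the latter. Since consumption lies in $[1/2,3/2]$, recursion (U) is a contraction in $\ln u^{-1}(v)$ with a constant modulus. Payoffs therefore change by $O(h^4)$. By Lemma 1 so does the value, and a constant margin remains.

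Finally, the standard reduction from 3-SAT to Partition has $N+\log\Sigma=O(m)$. Thus $\eta=h^4=2^{-O(m)}$, which gives the last claim. □

*Remark 1.* Let $\rho>\sigma$, so that PSM's transformed problem is concave, and take $\mathcal V=u([1/2,3/2])^2$. Put $\hat v^i(s)=\max\{w^i(s),u(1/2)\}$. The allocation in the proof, followed by the promises $\hat v$, delivers at least $\hat v^i(s)+c$ to each agent. Hence $y\cdot\hat v(s)$ serves as PSM's lowest bounding function on $y\geq0$, and their contraction modulus is bounded away from one. In these economies $O(\log(1/\eta))$ exact iterations suffice. The difficulty lies in evaluating the iterates.

## 5 Maxmin Preferences

### 5.1 Programs

A *program* has $m$ bits of memory, initially zero, and a finite list of lines of the following kinds.

- At a *choice* line, a prover selects one of two successor lines.
- At a *coin* line, a fair public coin selects one of two successor lines.
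- At a *read* line, a specified bit is inspected. Its value determines the value written in its place and the successor line.
- At an *accept* or *reject* line, the program stops.

Its size is $m$ plus the number of lines. Given $T\geq m$, call the program *positive* if some strategy for the prover leads to acceptance within $T$ steps for all coin outcomes. Call it *negative* if every strategy leads to acceptance with probability at most $1/2$. The next lemma is an application of the protocols cited in Section 1.

**Lemma 2.** *Distinguishing positive from negative programs, with $T$ in binary, is EXP-hard.*

*Proof.* See Appendix C. □

### 5.2 From Programs to Economies

**Proposition 3.** *There is a rational $b>0$, depending only on $\sigma$, with the following property. Given a program, $T\geq m$ and $n\geq2$, one can construct an $n$ agent maxmin economy and a valid margin, in time polynomial in the program's size, $n$ and $\log T$, such that:*

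*(i) $P^*\leq-b/3$ if the program is positive, and $P^*\geq-b/4$ if it is negative;*

*(ii) $H\leq2^{8m/(n-1)}(nT)^C$.*

*Proof.* See Appendix C. □

The shock records the current line, the minimizer in the dual problem acts as the prover, and the log Pareto weights hold the memory. Outside options make different priors the worst case for different agents. This shifts the log weights by prescribed amounts and so writes to memory.

Reading is harder, because a concave problem cannot branch on a digit of its state. We let the prover announce the bit and, with a small weight, subject the announcement to an audit. In the audit he must return the Pareto weights to equality by subtracting a bit string that agrees with his announcement. After a false announcement this is impossible, and the planner gains by favoring an agent with a larger weight. The gain is tiny, but the prover's reward for acceptance is smaller still. A constraint at date zero then magnifies this reward to a fixed size.

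**Theorem 3.** *Fix a positive rational $\sigma\neq1$. There is an $\eta>0$ such that solving two agent maxmin economies to accuracy $\eta$, with $\delta$ and a valid margin part of the data, is EXP-complete: it is EXP-hard and can be done in exponential time. In particular, for some $c>0$, no deterministic algorithm does it in time $O(2^{L^c})$.*

*Proof.* Take $\eta=b/30$. Lemma 2 and Proposition 3 give hardness, and Proposition 1 gives the upper bound. The last claim follows from the time hierarchy theorem. □

The same construction shows that the exponent in Proposition 1 has the right order in $n$.

**Corollary 1.** *Under ETH there is a $c>0$ such that, for each fixed $n\geq2$, no algorithm solves $n$ agent maxmin economies to accuracy $b/30$ in time $H^{c(n-1)}L^{O(1)}$.*

*Proof.* Given a 3-SAT formula with at most $m$ variables and clauses, let the prover write an assignment and let the program check it. Here $T$ is polynomial in $m$. By Proposition 3, the algorithm would decide satisfiability in time $2^{8cm}m^{O(1)}$. □

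## 6 Conclusion

In the two agent limited commitment model, dual value iteration can be improved exponentially under expected utility. The corresponding improvement under Epstein–Zin preferences would give polynomial algorithms for #P, and under maxmin preferences it is impossible.

These are worst case results, and they use many shocks and freely specified outside options. Theorem 2 concerns high accuracy. Theorem 3 uses discount factors exponentially close to one and exponentially small margins. We do not know whether it holds for a fixed discount factor, or whether the Epstein–Zin problem is harder than #P.

## A Proofs for Section 2 and Section 3

*Proof of Proposition 1.* For sub-linear $D$, the minimax theorem gives

$$\mathscr B(D)(s,y)=\max\Big\{y\cdot W(s,a,v'):\ W\geq w(s),\ \sum_ia^i\leq\gamma(s),\ v'(s')\in X_D(s')\text{ for all }s'\Big\},\tag{1}$$

where $X_D(s')=\{v\in\mathcal V:y'\cdot v\leq D(s',y')\text{ for all }y'\geq0\}$.

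Let $D^*(s,y)$ be the value of (PP) with initial shock $s$ and weights $y$. By concavity and compactness, $X_{D^*}(s)$ consists of the points of $\mathcal V$ dominated by feasible payoffs. Since $W$ is increasing, $\mathscr BD^*=D^*$.

Let $D_0(s,y)$ be the supremum of $y\cdot(v-\xi\mathbf1)$ over initial payoffs $v$ of plans with slack $\xi$. Lowering all continuation promises of such a plan by $\xi$ lowers current payoffs by only $\delta\xi$. Hence $\mathscr BD_0\geq D_0+1/H$ on the unit simplex. The function $D_0$ plays the role of PSM's lowest bounding function. On the simplex, $G=D^*-D_0$ lies in $[1/H,R]$.

Suppose $D^*\leq D\leq D^*+\theta G$. Then $(D+\theta D_0)/(1+\theta)\leq D^*$. As in PSM, $\mathscr B$ is monotone and concave, so $\mathscr BD+\theta\mathscr BD_0\leq(1+\theta)D^*$. It follows that

$$D^*\leq\mathscr BD\leq D^*+\theta\Big(1-\frac1{RH}\Big)G.\tag{2}$$

The initial function $D=\overline v\sum_iy^i$ satisfies the hypothesis with $\theta=RH$. This proves the rate.

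For the implementation, first replace $u$ by an increasing, concave, piecewise linear function with rational coefficients and error $c\eta\xi/n$. It needs $O(n/(\eta\xi))$ pieces. By Lemma 1 this changes the value by at most $\eta/2$ and at worst halves the margin.

Take a grid of $(n/\tau)^{O(n)}$ points within $\ell^1$ distance $\tau$ of every point of the simplex. At each iteration evaluate (1) on the grid and round upward by at most $\tau$. Let the next iterate be the support function of the polytope that these values cut out of $\mathcal V$. Each evaluation is a linear program, and the new iterate lies between $\mathscr BD$ and $\mathscr BD+C\tau$ on the simplex.

Each iteration thus adds at most $C\tau H$ to $\theta$ in (2). Taking $\tau=c\eta/(nH^2)$ and $O(H\log(nH/\eta))$ iterations completes the proof. □

*Proof of Theorem 1.* We use the following consequence of the ellipsoid method (Grötschel et al., 1988, Section 4.3). Consider a concave function on a rational polytope with non-empty interior. Suppose it has a known Lipschitz constant of polynomial length, and can be evaluated in time polynomial in the data and the number of digits requested. Then its maximum can be approximated within a time bound of the same kind.

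Write $[x]_I$ for the point of an interval $I$ nearest to $x$.

*Step 1: A finite concave program.* Allowing free disposal of period utility does not change $P^*$. The largest sum of period utilities whose difference is $x$ is then

$$f_s(x)=\max_a\min\{2u(a^1)-x,\ 2u(a^2)+x\},$$

where $a$ ranges over resource feasible consumptions. This function is concave and 1-Lipschitz on $\mathbb R$. It can be evaluated by a one dimensional concave maximization.

Given intervals $I_s=[\underline X_s,\overline X_s]\subseteq[-R,R]$ and $X\in I_s$, let $F(s,X;I)$ be the maximum of $(1-\delta)E\sum_t\delta^tf_{s_t}(x_t)$, starting from $s$, over adapted processes with

$$X_0=X,\qquad X_t\in I_{s_t},\qquad X_t=(1-\delta)x_t+\delta E_tX_{t+1}.$$

The constraints are linear, so $F$ is concave in $X$ and the endpoints jointly. Projecting a process onto nearby intervals shows that $F$ is $2/(1-\delta)$-Lipschitz in the sup norm.

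Let $G(I)$ be the least of the numbers $F(s,X;I)+X-2w^1(s)$ and $F(s,X;I)-X-2w^2(s)$, over all $s$ and both endpoints $X$ of $I_s$. We claim that

$$P^*=\max\Big\{\tfrac{\lambda^1+\lambda^2}2F(s_0,X;I)+\tfrac{\lambda^1-\lambda^2}2X:\ X\in I_{s_0},\ G(I)\geq0\Big\}.\tag{3}$$

If $G(I)\geq0$, concavity extends its defining inequalities to all $X\in I_s$. A process that attains $F$ after every history has payoffs $(F\pm X)/2$, and so satisfies the no default constraints. Conversely, let $I_s$ be the closed convex hull of the differences $v^1-v^2$ of feasible plans starting at $s$. Each such plan has $v^1+v^2\leq F(s,v^1-v^2;I)$. Thus $G(I)\geq0$, and (3) follows.

Applying the last construction to plans with slack $\xi$ gives an $I$ with $G(I)\geq2\xi$. The objective in (3) is bounded by $C/(1-\delta)$. We may therefore drop the constraint $G\geq0$ and add the exact penalty $CH\min\{G,0\}$. It remains to evaluate $F$ in polynomial time.

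*Step 2: Smoothing.* For small $\tau\in(0,1)$, replace $f_s$ with

$$\hat f_s(x)=\max_{x'}\Big\{f_s(x')-\tfrac\tau2x'^2-\tfrac1{2\tau}(x-x')^2\Big\}.$$

We have $f_s(x)-\tau x^2/2\leq\hat f_s(x)\leq f_s(x)+\tau/2$ and $|x_t|\leq2R/(1-\delta)$. So $F$ changes by at most $C\tau/(1-\delta)^2$, and a $\tau$ of polynomial length suffices. The maximizer of $\hat f_s(x)+\theta x$ is

$$x_s(\theta)=\tau\theta+\operatorname*{argmax}_{x'}\big\{f_s(x')-\tfrac\tau2x'^2+\theta x'\big\}.$$

Its difference quotients lie in $[\tau,2/\tau]$. By strong concavity it can be computed to any requested number of digits in polynomial time.

*Step 3: The optimal process.* Let $Z(\cdot,\theta)$ be the unique solution of

$$Z(s,\theta)=(1-\delta)x_s(\theta)+\delta\sum_{s'}\pi(s'|s)\,[Z(s',\theta)]_{I_{s'}}.\tag{4}$$

It is continuous in $\theta$, with difference quotients at least $(1-\delta)\tau$. Let $\Theta_s=\{\theta:Z(s,\theta)\in I_s\}$, which is a compact interval. Choose $\theta_0$ with $Z(s,\theta_0)=X$ and set

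$$\theta_{t+1}=[\theta_t]_{\Theta_{s_{t+1}}},\qquad X_t=Z(s_t,\theta_t),\qquad x_t=x_{s_t}(\theta_t).$$

This process is feasible by (4). For any other feasible $(\tilde X,\tilde x)$ we have $\hat f_{s_t}(\tilde x_t)-\hat f_{s_t}(x_t)\leq-\theta_t(\tilde x_t-x_t)$. Summation by parts bounds its gain by

$$-E\sum_{t\geq1}\delta^t(\theta_t-\theta_{t-1})(\tilde X_t-X_t).$$

This is at most zero, since $\theta_t$ rises only when $X_t$ is a lower endpoint and falls only when it is an upper endpoint. So the process is optimal.

*Step 4: Computation.* Let $r_s$ be a rational approximation to $(1-\delta)x_s(\theta)$. Solving (4) amounts to solving $Y_s=[r_s+\delta(\pi Y)_s]_{I_s}$. For $A\subseteq\mathcal S$, the system

$$Y_s=\underline X_s\quad(s\in A),\qquad Y_s=\min\{\overline X_s,\ r_s+\delta(\pi Y)_s\}\quad(s\notin A)$$

is solved by a linear program. Start with $A=\mathcal S$, and repeatedly remove from $A$ the shocks with $r_s+\delta(\pi Y)_s>\underline X_s$. The successive solutions increase. After at most $|\mathcal S|$ rounds of removals, $Y$ solves the required equation.

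Errors in $x_s(\theta)$ cause no larger errors in $Z$. Together with the lower bound on the slope of $Z$, this allows bisection to locate $\theta_0$ and the endpoints of each $\Theta_s$ in polynomial time. An error $e$ in these numbers changes every $\theta_t$ by at most $e$, and the objective by at most $2e/\tau$. Finally, $(s_t,\theta_t)$ is a Markov chain with at most $|\mathcal S|(2|\mathcal S|+1)$ states. Its value solves a linear system. □

## B Proofs for Section 4

*Proof of Proposition 2.* Here $K$ denotes a quantity of the form $(2^N\Sigma)^C$, with $C$ increased as needed. We work with consumption equivalents $V=u^{-1}(v)$ and $\mu=u^{-1}(M)$. Then $V_t$ is a power mean of $a_t$ and $\mu_t$ of order $1-\sigma$, and $\mu_t$ is a power mean of $V_{t+1}$ of order $1-\rho$. Power means are non-expansive in the sup norm on logarithms.

*Step 1: A finite problem and a first bound.* At an absorbing shock $V^1+V^2\leq2$, and constant consumption attains every such pair in $[1/2,3/2]^2$. We may therefore stop the event tree at absorption. At an optimum resources are exhausted, so consumption at each node is $(1+z,1-z)$.

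Call nodes at $A_\pm$ or *test* rare, and call the others regular. Let $\zeta=h\Sigma+\max|z|$, where the maximum is over regular nodes of an optimal plan.

Deleting the rare branches and rescaling probabilities changes each $\ln V$ by $O(h\Sigma)$. Let $\nu=\min\{\sigma,\rho\}$. After deletion, the power mean inequality and $u\leq u_\nu$ bound the objective by

$$\sum_{\text{regular nodes}}q\,\big[u_\nu(1+z)+u_\nu(1-z)\big]\leq-c\sum_{\text{regular nodes}}q\,z^2,$$

where each discounted probability $q$ is at least $(1-\delta)(\delta/2)^{N+2}$. Equal division at regular nodes is feasible and yields at least $-Ch\Sigma$. Hence $\zeta^2\leq Kh$. In particular, at regular nodes consumption is interior, and $\ln a^i$, $\ln V^i$ and $\ln\mu^i$ are $O(\zeta)$.

*Step 2: First order conditions.* The derivative of $u(V_0^i)$ with respect to consumption at a date $t$ node is

$$(1-\delta)\delta^t\Pr(s^t)\,(a_t^i)^{-\sigma}\prod_{\tau<t}\big(V^i_{\tau+1}/\mu^i_\tau\big)^{\sigma-\rho},\tag{5}$$

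with the factor $1-\delta$ omitted at an absorbing node. Let $c_t$, $x_t$ and $m_t$ be one half of $\ln(a_t^1/a_t^2)$, $\ln(V_t^1/V_t^2)$ and $\ln(\mu_t^1/\mu_t^2)$ respectively. Equating (5) across agents at regular nodes gives

$$c_0=0,\qquad\sigma(c_{t+1}-c_t)=(\sigma-\rho)(x_{t+1}-m_t).\tag{6}$$

At a rare successor, the derivative of the objective with respect to $z$ has the sign of $\sigma c_t+(\rho-\sigma)m_t-\rho x_{t+1}$. Since $c_t$ and $m_t$ are $O(\zeta)$, the outside options bind at $A_\pm$. By (6), the same expression is zero at *free*. It follows that

$$z_{\rm test}=\max\{z_{\rm free},z_*\},\tag{7}$$

where $1+z_*=1+hr+O(h^2)$ is the consumption equivalent of the outside option at *test*.

*Step 3: The motion of the weights.* Let $E_t$ average over regular successors. For $1\leq t\leq N$ put

$$\beta_t=\tfrac12hk_t\epsilon_t\big[u_\rho(\bar a)-u_\rho(2-\bar a)\big],$$

and put $\beta_t=0$ at other dates. Then $E_t\beta_{t+1}=0$. In this step, $\simeq$ means equality up to $O(\zeta^2)$. Expanding the power means gives

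$$x_t\simeq(1-\delta)c_t+\delta m_t,\qquad m_t\simeq E_tx_{t+1}+\beta_t.$$

Let $d_t=x_t-c_t$, so that $d_{N+2}=0$. Averaging (6) gives $E_tc_{t+1}-c_t\simeq(\rho-\sigma)\beta_t/\sigma$. Therefore

$$m_t-c_t\simeq E_td_{t+1}+\rho\beta_t/\sigma,\qquad d_t\simeq\delta(m_t-c_t).$$

Backward induction, in which the errors sum geometrically, yields $m_t-c_t\simeq\rho\beta_t/\sigma$ and $d_t\simeq\delta\rho\beta_t/\sigma$. Substitute $x_{t+1}-m_t=(c_{t+1}-c_t)+d_{t+1}-(m_t-c_t)$ into (6) to obtain

$$c_{t+1}-c_t\simeq\frac{\rho-\sigma}\sigma(\beta_t-\delta\beta_{t+1}).$$

Summing up to an arbitrary date shows that $\zeta\leq C(h\Sigma+N\zeta^2)$. By Step 1, $\zeta\leq Kh$. Summing up to date $N+2$ then gives

$$z_{\rm free}=h\chi S+O(Kh^2).\tag{8}$$

*Step 4: Comparing two economies.* Take an optimal plan for $r$, and replace each $z_{\rm test}$ by $\max\{z_{\rm free},z_*'\}$. The new plan is feasible for $r'$. The change acts on the objective only through the numbers

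$$Y^i=u_\rho(\mu^i_{N+1})=(1-h)u_\rho(a^i_{\rm free})+hu_\rho(a^i_{\rm test})$$

at the $2^N$ *end* nodes. Each of these moves by $O(Kh^2)$.

By (5) and the first order condition at *free*, the derivative of the objective with respect to $Y^i$ at the original plan is $\Gamma(a^i_{\rm free})^\rho$. Here $\Gamma=\delta^{N+2}2^{-N}(1+O(Kh))$ is the same for both agents. Along the change, this derivative is proportional to a product of $O(N)$ fixed powers of the $V$ and $\mu$. It therefore varies by a factor $1+O(Kh^2)$. Taylor's formula gives

$$\sum_i(a^i_{\rm free})^\rho\big[u_\rho(a^i_{\rm test})-u_\rho(a^i_{\rm free})\big]=-\rho(z_{\rm test}-z_{\rm free})^2+O(Kh^3).$$

Summing over the *end* nodes and using (7) and (8),

$$P(r')-P(r)\geq-\rho\,\delta^{N+2}h^3\big[\psi(r')-\psi(r)\big]-Kh^4.$$

Interchanging $r$ and $r'$ completes the proof. □

## C Proofs for Section 5

*Proof of Lemma 2.* By the usual tableau construction, a computation in EXP is the evaluation of a layered NAND circuit of width and depth $2^\ell$. Here $\ell$ is polynomial in the input length, and the wiring and bottom layer are computable in polynomial space.

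Take a field $\mathbb F$ of characteristic two with between $10\ell2^\ell$ and $20\ell2^\ell$ elements. Let $C_t:\mathbb F^\ell\to\mathbb F$ be the multilinear extension of the gate values in layer $t$. Let $\Gamma_t(x,y,z)$ be the multilinear extension of the indicator that gate $x$ has ordered inputs $y,z$. Then

$$C_t(x)=\sum_{y,z\in\{0,1\}^\ell}\Gamma_t(x,y,z)\big(1-C_{t-1}(y)C_{t-1}(z)\big).$$

A verifier holds one claim of the form $C_t(x)=v$, beginning with the claim that the output is one. It removes the $2\ell$ summations in turn. For each, the prover supplies a quadratic $g$, alleged to be the partial sum as a function of the current variable. The verifier checks that $g(0)+g(1)$ equals the claimed value. It then sets the variable to a random $r\in\mathbb F$ and adopts $g(r)$ as the new claimed value.

Once $y$ and $z$ are set, the prover supplies a polynomial $g$ of degree at most $\ell$, alleged to be $r\mapsto C_{t-1}(y+r(z-y))$. The verifier checks the claimed value against $\Gamma_t(x,y,z)(1-g(0)g(1))$. It draws $r$ and continues with the claim $C_{t-1}(y+r(z-y))=g(r)$. It evaluates $\Gamma_t$ and the bottom layer by direct summation, and accepts if every check succeeds.

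A true claim is always accepted when the prover is truthful. A false claim can become true only when two distinct polynomials agree at the random point. This has total probability at most $5\ell2^\ell/|\mathbb F|\leq1/2$. The verifier uses polynomial space and time $2^{\rm poly}$. Placing its tape in memory, and its control state and head position in the line number, gives a program of polynomial size. □

*Proof of Proposition 3.* Fix a rational $b\in(0,1/2]$ such that $|u(1+x)-x|\leq|x|/4$ for $|x|\leq b$. Let $B=u(3/2)>0$.

*Step 1: Parameters and memory.* Set

$$J=2^{\lceil m/(n-1)\rceil},\qquad p=\frac1{64nT},\qquad\alpha=\frac p{8nJ},\qquad g=\frac{\alpha^2}{2n},\qquad\kappa=\frac{pg}2.$$

Let $d$ be a small constant rational multiple of $\kappa/n^2$. Put $d_1=(1+\kappa/(64n))d$ and $Z=3nd_1$. Choose the constant so that

$$Z\leq\min\{pB/4,\ b/4\},\qquad-u(1-x)\leq(d_1/d)\,x\quad\text{for }0\leq x\leq3nd.\tag{9}$$

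Let $\nu=d\kappa$, let $\varepsilon$ be a sufficiently small constant rational multiple of $\nu/(n^2T)$, and let $\delta=1-\varepsilon$.

Divide the bits among $n-1$ registers with at most $\log_2J$ bits each. If bit $j$ occupies position $l\geq0$ of register $i$, let $\Delta_j=2^l(\mathbf e_i-\mathbf e_n)$. The *code* of a memory $x$ is $k(x)=\sum_jx_j\Delta_j$. Distinct memories have distinct codes.

For $k\in\mathbb Z^n$ with $\sum_ik^i=0$, let $\theta^i(k)=\exp(\alpha k^i)$ and let $\bar\theta(k)$ be the average over $i$. A non-zero $k$ has a coordinate of at least one. Hence

$$\bar\theta(0)=1,\qquad\bar\theta(k)\geq1+g\quad\text{for }k\neq0.\tag{10}$$

*Step 2: A network.* Each non-terminal node will have one or two *options*. An option is a list of arcs, and each arc has a weight $\omega$, a shift $\Delta$ and a head node.

A *sweep of level* $\ell\in\{1,1+\kappa,2\}$ is a chain of $m$ nodes followed by a leaf. Its $j$th node has one option for each permitted $x_j\in\{0,1\}$. That option is a single arc to the next node, with weight $1-p$ and shift $-x_j\Delta_j$. The leaf carries the number $\hat\ell=\ell(1-p)^{-m}\leq3$. Both values of each bit are permitted unless stated otherwise.

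Each line of the program is also a node.

- A choice line has two options. Each is an arc of weight one to a successor.
- A coin line has one option, with arcs of weight $1/2$ to both successors.
- An accept line has one option, an arc of weight one to a sweep of level $1+\kappa$. A reject line is the same with level $1$.
- A line that reads bit $j$ has an option for each announcement $\beta\in\{0,1\}$. Let $\beta'$ be the value written after reading $\beta$. One arc has weight $1-p$ and shift $(\beta'-\beta)\Delta_j$, and leads to the corresponding successor. The other has weight $p/2$ and leads to a sweep of level $2$ that permits only $x_j=\beta$.

Shifts not specified above are zero.

*Step 3: The economy.* There is one shock for each arc, located at its head, and a shock $s_1$ located at the first line. There are absorbing shocks $A_1,\dots,A_n$. Two further shocks $s_0$ and $s_2$ are added in Step 6. Agents have no outside options other than those we specify.

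A shock at a leaf is absorbing and has endowment $n(1-d\hat\ell)$. Other network shocks have endowment $n$. At $A_i$ the endowment is $1+\frac32(n-1)$, and each agent $j\neq i$ has a rational outside option in $[B-\varepsilon,B-\varepsilon/2]$.

At a non-terminal node, $\Pi(s)$ contains one prior for each option and each index $i\leq n$. It gives each arc of the option a rational probability in

$$\big[\omega\exp(-\alpha\Delta^i)-\varepsilon,\ \omega\exp(-\alpha\Delta^i)\big],$$

equal to $\omega$ if $\Delta^i=0$. The remaining probability goes to $A_i$. For options at choice, coin, accept and reject lines, the $n$ priors coincide and there is no remainder. Every other option has total weight at most $1-p/2$. Since $\exp(\alpha J)\leq1+p/4$, its remainders are at least $p/4$.

In what follows, $z^i=-v^i$ is agent $i$'s loss.

*Step 4: A plan.* Let $\mathrm{val}(q,x)$ be the supremum of the acceptance probability from line $q$ and memory $x$. We define a function $r$ of a node and a vector $k$.

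At a line, let $r(q,k)=1+\kappa\,\mathrm{val}(q,x)$ if $k=k(x)$, and let $r(q,k)=1+\kappa$ if $k$ is not a code. At a sweep node with $j\geq0$ arcs left before the leaf, let $r=(1-p)^j\hat\ell$ if permitted remaining shifts can bring $k$ to zero. Otherwise divide this number by $1+g$. We claim that every option satisfies

$$\sum_{\text{arcs}}\omega\,r(q',k+\Delta)\leq r(q,k).\tag{11}$$

This is immediate except at read lines. There a true announcement gives $(1-p)r(q,k)+p\leq r(q,k)$. Suppose instead that the announcement is false or that $k$ is not a code. The sweep then cannot bring $k$ to zero, and the left side is at most

$$(1-p)(1+\kappa)+\frac p{1+g}\leq1+\kappa-\frac{pg}2=1.$$

This proves (11).

Starting from $s_1$, let $k$ be the sum of the shifts so far, and consider the following plan. At non-terminal nodes each agent consumes one. At $A_i$, agent $i$ consumes one and the others consume $3/2$. At a leaf, agent $i$ consumes $1-d\hat\ell\,\theta^i(k)/\bar\theta(k)$ forever. The plan satisfies the resource constraints. We show that its losses at network nodes are at most

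$$\hat z^i(q,k)=\min\{Z,\ d_1r(q,k)\theta^i(k)\}.$$

At leaves this follows from (9) and (10). At another node, evaluate agent $i$'s expected continuation loss using $\hat z^i$ on the network and the actual losses at the $A_j$.

Under a prior with index $i$, the remainder contributes zero. Since $\exp(-\alpha\Delta^i)\theta^i(k+\Delta)=\theta^i(k)$, inequality (11) bounds the expectation by $\hat z^i(q,k)$. A prior with index $j\neq i$ either coincides with that prior, or puts probability at least $p/4$ on a loss of $-B$. In the second case the expectation is at most $Z-pB/4\leq0$.

Current utility is zero and $\hat z\geq0$. The bound follows because (U) is a monotone contraction. In particular, writing $\mathrm{val}$ for the initial acceptance value,

$$z^i(s_1)\leq d_1(1+\kappa\,\mathrm{val})\leq d+\nu\,\mathrm{val}+\frac\nu{32n}.\tag{12}$$

*Step 5: A dual bound.* Suppose the program is positive, and take any feasible plan. At $A_i$, the outside options force each $j\neq i$ to have discounted average consumption at least $3/2-\varepsilon/u'(3/2)$. Hence $v^i\leq Cn\varepsilon$ there. For any option, the prior with index $i$ therefore gives

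$$z^i\geq\sum_{\text{arcs}}\omega\exp(-\alpha\Delta^i)\,z'^i-Cn\varepsilon,$$

where $z'$ is the loss after the arc. Use the costate $y(k)=\theta(-k)/n$. If $k$ is a code, then $|k^i|\leq nJ$ and $\sum_iy^i(k)\leq2$. So

$$y(k)\cdot z\geq\sum_{\text{arcs}}\omega\,y(k+\Delta)\cdot z'-Cn\varepsilon.\tag{13}$$

Choose options by following a winning strategy, announcing bits truthfully and subtracting the true memory in each sweep. Then $k$ is always a code. Every path reaches a leaf with $k=0$ within $T+m+1$ steps. There the resource constraint and $u(a)\leq a-1$ give $y(0)\cdot z\geq d\hat\ell$.

Now iterate (13). The total weight at each depth is at most one. Apart from the error terms, a sweep of level $\ell$ is worth $d\ell$. A sequence of coin outcomes involving $t\leq T$ reads therefore contributes, per unit of its probability,

$$d\big[(1-p)^t(1+\kappa)+1-(1-p)^t\big]\geq d+\nu(1-pT).$$

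The errors sum to at most $Cn\varepsilon(T+m+1)\leq\nu/(64n)$. Hence

$$\frac1n\sum_iz^i(s_1)\geq d+\nu-\frac\nu{32n}.\tag{14}$$

*Step 6: Magnifying the gap.* At $s_1$, give each agent $i\geq2$ the outside option $-d-\nu-\nu/(16n)$. By (12), the plan of Step 4 meets these constraints with slack $\nu/(32n)$. It always has $z^1(s_1)\leq d+\frac98\nu$, and it has $z^1(s_1)\leq d+\frac58\nu$ if the program is negative. If the program is positive, (14) shows that every feasible plan has $z^1(s_1)\geq d+\frac78\nu$.

Let $s_2$ be absorbing, with endowment $2+(n-2)/2$. There $a^1+a^2\leq2$, and so $v^1(s_2)+v^2(s_2)\leq0$.

The initial shock $s_0$ has endowment $n$ and two priors. The first puts probability $1-\tau$ on $s_1$ and $\tau$ on $s_2$, where $\tau/(1-\tau)=\nu/b$. The second puts probability one on $s_2$. Set

$$w^1(s_0)=-\delta(1-\tau)(d+\nu/2),\qquad\lambda=\mathbf e_2.$$

Under the first prior, agent 1's discounted continuation payoff exceeds $w^1(s_0)$ by

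$$\delta(1-\tau)\Big[\frac\nu b\,v^1(s_2)-z^1(s_1)+d+\frac\nu2\Big].\tag{15}$$

Suppose the program is positive. Feasibility requires (15) to be at least $-B\varepsilon$, so $v^1(s_2)\geq\frac38b-C\varepsilon/\nu$. Evaluating agent 2's payoff under the second prior gives

$$P^*\leq-\tfrac38b+C\varepsilon/\nu\leq-b/3.$$

Suppose the program is negative. Give each agent one unit at $s_0$, follow Step 4 from $s_1$, and allocate $(1+b/6,\,1-b/6,\,1/2,\dots,1/2)$ at $s_2$. Then $v^1(s_2)\geq b/8$. So (15) is non-negative, and agent 1's constraint holds under both priors. Agent 2 receives at least $-b/4$ at $s_2$ and at least $-Z\geq-b/4$ at $s_1$. Thus $P^*\geq-b/4$, which proves (i).

For any program, allocating $(1+b,\,1-b,\,1/2,\dots,1/2)$ at $s_2$ makes the bracket in (15) at least $\nu/8$. Agent 1's constraint at $s_0$ then has slack at least $\nu/32$. The constraints at $s_1$ have slack $\nu/(32n)$, and those at the $A_i$ have slack $\varepsilon/2$. From any other initial shock, only the constraints at the $A_i$ can be reached. Hence $\xi=\varepsilon/2$ is a valid margin, and

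$$H=2/\varepsilon^2\leq J^8(nT)^C.$$

This proves (ii). The network has polynomial size, and all of the data can be computed in polynomial time. □
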